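\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,lmodern,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\sL}{\mathsf L}
\newcommand{\sh}{\mathsf h}
\newcommand{\deloc}{\mathscr D}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nn}[1]{[\![#1]\!]}

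\title[The lifetime of Gaussian equivalence for SGD]{The lifetime of Gaussian equivalence for high-dimensional stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider online stochastic gradient descent in dimension $d$, at step size of order $1/d$, on a loss that sees the data through finitely many projections. For independent features and delocalized initial weights, Gheissari and Jagannath proved Gaussian equivalence for $\varepsilon d\log d$ steps: the projections of a fresh sample onto the current weights behave as if the features were Gaussian. We determine how long this property lasts. For every model in their class it holds for $\varepsilon d\log d\log\log d$ steps, as long as the parameters stay bounded. This horizon is optimal up to an arbitrarily iterated logarithm. For each $r$ we construct a dimension-independent loss under which a neuron, started from Gaussian weights, aligns with a coordinate axis within $O(d\log d\log\log d\,\log^{(r)}d)$ steps. Matching more Gaussian moments does not prevent this. Weight decay does: any fixed positive amount extends Gaussian equivalence to all polynomial times when the features have all moments.
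\end{abstract}

\maketitle

\section{Introduction}

Most exact descriptions of online stochastic gradient descent (SGD) in high dimensions are derived for Gaussian data \cite{SS,BGJ22}. The usual argument for applying them to other data is \emph{Gaussian equivalence} \cite{GMKZ,GLR}. A network sees a sample only through its inner products with the first-layer weights, and these should obey a central limit theorem. The difficulty is that the weights are trained, so they may move toward the few directions in which the central limit theorem fails.

For data with independent coordinates, those are the directions with a large entry. Bruna, Pillaud-Vivien and Zweig \cite{BPZ} conjectured that spherical SGD on a single-index model avoids them. Gheissari and Jagannath \cite{GJ} proved such a statement for unconstrained SGD on all \emph{projective models}, a class that includes smooth networks of bounded width. They deduced that the ODE limits of the summary statistics are universal, and that Gaussian equivalence holds for $\varepsilon d\log d$ steps with $\varepsilon$ small \cite[Theorems 1.3, 1.4 and 4.1]{GJ}. More recently, Young \cite{Y} obtained sharp coordinate bounds for a single spherical neuron over $O(d)$ steps.

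Both proofs use Gronwall's inequality, which lets a coordinate grow by a constant factor every $d$ steps. It therefore gives nothing after some multiple of $d\log d$ steps. This is an awkward place to stop. Tasks of information exponent two, such as phase retrieval, need order $d\log d$ steps to leave their initialization \cite{BGJ21}, so the known horizon may end before learning begins. We ask how far it can be extended.

\subsubsection*{Our contributions}
We work under the assumptions of \cite{GJ} and prove the following.
\begin{itemize}
\item (Persistence) Gaussian equivalence holds for $\varepsilon d\log d\log\log d$ steps in every projective model. With a positive $\ell^2$ penalty it holds for $d^2$ steps, and for any polynomial number of steps if the features have all moments. See Theorem~\ref{thm:persist}.
\item (Sharpness) Without a penalty, the first bound cannot be improved by any iterated logarithm of $d$. The counterexample starts from independent Gaussian first-layer weights, and it exists for every non-Gaussian feature distribution with enough moments. See Theorem~\ref{thm:fail}.
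\end{itemize}

The mechanism is that SGD cannot amplify a vector without adding delocalized noise to it. Barzilai and Shamir \cite{BS} used gradient noise in a related way, to show that the span of the weights does not find hidden directions. They assume a lower bound on the noise in every direction. We make no such assumption, and the horizon is determined by the degenerate case. There, several neurons can cooperate to remove the noise from one another, and the factor $\log\log d$ is the cost of this error correction.

\subsection{Setting}
Let $\nu$ be a law on $\R$ with mean zero and variance one. A sample consists of a class $J$, drawn from a fixed law on a finite set, and a feature vector $X=\mu^J+Y$, where $Y\sim\nu^{\otimes d}$ is independent of $J$. We write $\mu$ for the matrix of class means, and $\bar X$ for the same mixture with $\nu$ replaced by $\cN(0,1)$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute value of an entry.

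\begin{defn}[\cite{GJ}]
A \emph{projective model} has trained parameters $\Theta=(\theta,w)\in\R^{d\times k}\times\R^{k'}$, ground truth vectors $\theta_*\in\R^{d\times k_*}$, and loss
\[
L(\Theta;X,J)=\psi(\theta^\top X,\theta_*^\top X,w;J)+\Lambda\|\theta\|^2 .
\]
The function $\psi$, the integers $k,k',k_*$ and the penalty $\Lambda\ge0$ do not depend on $d$.
\end{defn}

We fix $c>0$ and run SGD on independent samples:
\[
\Theta_{\ell+1}=\Theta_\ell-\delta\nabla_\Theta L(\Theta_\ell;X^{\ell+1},J^{\ell+1}),\qquad \delta=c/d .
\]
Step $\ell$ corresponds to \emph{time} $\delta\ell$. Let $\tau_R$ be the first step at which $\|\Theta_\ell\|>R$.

For a $C^3$ function $f$, let $\|f\|_{\cF_q}$ be the least $K$ such that $f$ and its partial derivatives of order at most three are bounded by $K(1+\|x\|^q)$. The following is Assumption 1 of \cite{GJ}.

\begin{assumption}\label{ass}
For some $q\ge1$, the law $\nu$ has $\max\{20q+4,q^2+4\}$ moments. Each first partial derivative of $\psi$, viewed as a function of the projections, has finite $\cF_q$ norm, uniformly for $w$ in bounded sets.
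\end{assumption}

As in \cite{GJ}, a matrix belongs to $\deloc_\zeta$ if its entries are at most $d^{-1/2+\zeta}$ in absolute value. We measure Gaussian equivalence at a given $\theta$ by
\[
\Err(\theta)=d_{C^3_b}\big(\mathrm{Law}((\theta,\theta_*)^\top X),\ \mathrm{Law}((\theta,\theta_*)^\top\bar X)\big),
\]
where $d_{C^3_b}$ is the largest difference of expectations over test functions with $\|f\|_{C^3_b}\le1$.

\subsection{Persistence of Gaussian equivalence}
Theorem 1.4 of \cite{GJ} gives Gaussian equivalence up to step $(\varepsilon d\log d)\wedge\tau_R$ when $\zeta<1/8$.\footnote{That statement is also stopped when an auxiliary run on Gaussian data leaves the ball. The auxiliary run does not enter the quantity being bounded, and we omit this second stopping time throughout.} Our first result extends both ranges.

\begin{thm}[Persistence]\label{thm:persist}
Fix $\zeta<1/2$, $R>0$ and a projective model satisfying Assumption~\ref{ass}. Suppose that $\theta_0,\theta_*,\mu\in\deloc_\zeta$ have norms $O(1)$. There are $\varepsilon,C>0$ such that, with probability $1-o(1)$,
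\begin{equation}\label{eq:main}
\|\theta_\ell\|_\infty+\Err(\theta_\ell)\le C\exp\big(-\tfrac12(\log d)^{1/4}\big)
\end{equation}
for all $\ell\le n_d$ with $\ell<\tau_R$, in each of the following cases:
\begin{enumerate}
\item $\Lambda\ge0$ and $n_d=\varepsilon\, d\log d\log\log d$;
\item $\Lambda>0$ and $n_d=d^2$;
\item $\Lambda>0$, all moments of $\nu$ are finite, and $n_d=d^A$ for any fixed $A$.
\end{enumerate}
\end{thm}

In particular, Gaussian equivalence covers $Kd\log d$ steps for every constant $K$. When the penalty confines the parameters, the stopping time can be removed.

\begin{cor}\label{cor}
In cases (2) and (3), suppose that there is no parameter $w$ and that $\psi$ has bounded gradient. Then, with probability $1-o(1)$, \eqref{eq:main} holds for all $\ell\le n_d$.
\end{cor}

This applies to penalized multi-class logistic regression. It also applies to non-convex problems such as teacher--student committee machines with $\tanh$ activation and penalized square loss.

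\subsubsection{Proof outline}
Take one neuron and $\psi(z)=-bz^2/2$. The mean of $\theta$ grows like $e^{bt}$, while $\E\|\theta\|^2$ grows like $e^{(2b+cb^2)t}$. Amplifying a vector by $e^m$ in time $T$ thus dilutes it by a factor $e^{-cm^2/T}$. This suggests that a localized component of size $d^{-1/2}$ needs time close to $\log^2d$ to become macroscopic without being lost in the noise.

For several neurons that prediction is wrong. Roughly, the correct statement is that a gain of $e^m$ with relative loss $e^{-n}$ takes time of order $mn$. There are order $\log d$ scales to cross, so a typical scale must be crossed with a loss that is polynomially small in $\log d$. This gives $n\asymp\log\log d$. To make this precise we follow the ridge leverage scores \cite{AM} of sparse vectors with respect to $\theta$, at all values of the ridge simultaneously. Section~\ref{sec:decouple} controls the non-Gaussian part of their drift, and Section~\ref{sec:persist} proves the theorem.

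\subsection{Sharpness of the horizon}
Write $\log^{(r)}$ for the $r$-fold iterated logarithm, with $\log^{(0)}x=x$. Let $\mathbf e_1$ be the first coordinate vector of $\R^d$, and let $\theta^1$ be the first column of $\theta$.

\begin{thm}[Localization]\label{thm:fail}
Fix $r\ge2$, $c>0$ and a non-Gaussian $\nu$ with $44$ moments. There are constants $C,R$, a projective model with $\Lambda=0$ and $\mu=0$ satisfying Assumption~\ref{ass} with $q=2$, and deterministic initial values $w_0=w_0(d)$, with the following property. If $\theta_0$ has i.i.d.\ $\cN(0,1/d)$ entries, then with probability $1-o(1)$ there is a step $\tau<\tau_R$ such that
\[
\tau\le C\,d\log d\,\log\log d\,\log^{(r)}d\qquad\text{and}\qquad\|\theta^1_\tau-\mathbf e_1\|=o(1).
\]
In particular $\Err(\theta_\tau)\ge d_{C^3_b}(\nu,\cN(0,1))-o(1)$. The model can be chosen in either of two ways.
\begin{enumerate}
\item[(a)] The ground truth consists of two vectors with entries $\pm d^{-1/2}$, and $\psi\in C^\infty$.
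\item[(b)] If $\nu$ is supported in a finite arithmetic progression, the ground truth is one vector with $\|\theta_*\|_\infty\le d^{-1/2}$ and $\|\theta_*\|\ge1/3$, and $\psi\in C^4$.
\end{enumerate}
\end{thm}

\subsubsection{Stronger hypotheses do not help}
In (a) the two ground truth vectors differ in one entry, so their span contains $\mathbf e_1$. Part (b) shows that excluding such spans does not help. There the Gram matrix of $(\theta_0,\theta_*)$ is well conditioned with high probability, and every unit vector in their span has entries $O(\sqrt{\log d/d})$.

Part (b) covers Rademacher features. It also covers laws that match any prescribed number $p$ of Gaussian moments. Indeed, the Gaussian moment vector is interior to the convex hull of the curve $(x,\dots,x^p)$, so it is a convex combination of finitely many rational points of that curve.

\subsubsection{Proof outline}
The network first learns the vector $\rho\mathbf e_1$, with $\rho$ polynomially small, by noiseless regression. It then amplifies this vector. In Section~\ref{sec:amp} we turn a noisy amplifier into an accurate one by repeatedly amplifying its own error. This is iterative refinement \cite{W}, and it resembles the feedback code of Schalkwijk and Kailath \cite{SK}. Alternating refinement with repetition produces the iterated logarithm.

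These amplifiers use quadratic losses that change over time. In Section~\ref{sec:model} we let the parameters $w$ generate the schedule, so that the loss is fixed. They are driven by the noise of auxiliary neurons, as in a ratchet with state-dependent temperature \cite{B}. The resulting loss is synthetic, like those with which Abbe and Sandon \cite{AS} make SGD emulate algorithms.

\subsection{Further questions}
The width of our network grows with $r$, and we do not know whether a single model can fail at $O(d\log d\log\log d)$ steps. We also make no claim that the exponent in case (2) of Theorem~\ref{thm:persist} is optimal.

\section{Decoupling low-dimensional projections}\label{sec:decouple}

This section contains two estimates for a single sample. For a matrix or vector $V$, let $V_i$ be its $i$th row and $V_S$ its restriction to the rows in $S$. Let $Y^S$ have independent coordinates, with law $\nu$ on $S$ and law $\cN(0,1)$ off $S$. If $\nu$ has $p\ge2$ moments, the Marcinkiewicz--Zygmund inequality gives
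\begin{equation}\label{eq:MZ}
\|\langle a,Y^S\rangle\|_{L^p}\le C\|a\|\qquad\text{for all $a$ and $S$.}
\end{equation}
The first estimate is the Lindeberg bound of \cite[Lemma 3.1]{GJ}, applied off $S$.

\begin{lem}\label{lem:lind}
Suppose that $\nu$ has $p+4$ moments, and that $V$ has $O(1)$ columns and $\|V\|=O(1)$. Then
\[
|\E f(V^\top Y)-\E f(V^\top Y^S)|\le C\|f\|_{\cF_p}\max_{i\notin S}\|V_i\| .
\]
\end{lem}

\begin{proof}
Replace the coordinates off $S$ one at a time. By a third-order Taylor expansion and \eqref{eq:MZ}, coordinate $i$ costs at most $C\|f\|_{\cF_p}\|V_i\|^3$. Now use $\sum_i\|V_i\|^2=O(1)$.
\end{proof}

The second estimate is relative to the $L^2$ norm of the test function. This will allow us to absorb the non-Gaussian drift into the gradient noise, however small that noise is. It belongs to the circle of ideas on nearly linear conditional means begun by Hall and Li \cite{HL}.

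\begin{lem}\label{lem:decouple}
Suppose that $\nu$ has $24$ moments, and write $Y=Y^S$. Let $(\sU,\sW)$ be a matrix with $O(1)$ orthonormal columns, such that $\|\sU_S\|\le\alpha$ and $\|\sW_S\|\le\beta$ for some $\alpha,\beta>0$. Let $r$ be orthogonal to these columns, and let
\[
F=f_0(\sU^\top Y)+f_1(\sU^\top Y)\cdot\sW^\top Y\in L^2
\]
with $f_0,f_1$ measurable. Then
\[
|\E[\langle r,Y\rangle F]|\le C\alpha^{1/4}(\alpha+\beta)\,\|r\|\,\|F\|_{L^2}.
\]
If $\alpha^2+\beta^2\le1/2$, the same holds with $\|r_S\|$ in place of $\|r\|$.
\end{lem}

\begin{proof}
By Cauchy--Schwarz, we may assume for the first claim that $\alpha$ is small. Put $N=I-\sU_S^\top\sU_S$ and
\[
U=N^{-1/2}\sU^\top Y=A+Z,\qquad A=N^{-1/2}\sU_S^\top Y_S .
\]
Then $Z$ is a standard Gaussian vector independent of $Y_S$. Also $\|A\|_{L^{24}}\le C\alpha$, so $\mathbb P(\|A\|>\alpha^{1/4})\le C\alpha^{18}$. Call a value $t$ of $U$ \emph{good} if $\|t\|^2\le12\log(1/\alpha)$. A bad value requires $\|A\|>\alpha^{1/4}$ or $\|Z\|^2>11\log(1/\alpha)$, which has probability at most $C\alpha^5$. By H\"older's inequality, bad values contribute at most $C\alpha^{5/4}\|r\|\|F\|_{L^2}$.

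Fix a good $t$. Given $U=t$, the law of $Y_S$ is reweighted proportionally to
\[
D_t=\exp(t\cdot A-\|A\|^2/2)\le e^{\|t\|^2/2}\le\alpha^{-6}.
\]
On $\{\|A\|\le\alpha^{1/4}\}$ we have $|D_t-1-t\cdot A|\le C(1+\|t\|^2)\|A\|^2$. Using the tail bound for $A$ on the complement, we get $\|D_t-1-t\cdot A\|_{L^2}\le C\alpha^{3/2}$. Hence every function $V$ of $Y_S$ satisfies
\begin{equation}\label{eq:tilt}
\E[V\mid U=t]=\E V+t\cdot\E[AV]+O(\alpha^{3/2}\|V\|_{L^2}).
\end{equation}

Let $a$ be orthogonal to the columns of $\sU$, and put $b_a=N^{-1/2}\sU_S^\top a_S$. Then $\|b_a\|\le2\alpha\|a_S\|$ and $\E[Z\langle a,Y\rangle]=-b_a$. Gaussian regression on $Z$ gives
\[
\langle a,Y\rangle=V_a-b_a\cdot U+\Gamma_a,\qquad V_a=\langle a_S,Y_S\rangle+b_a\cdot A,
\]
where $\Gamma_a$ is centered Gaussian and independent of $(Y_S,Z)$. For two such vectors, $\E[\Gamma_a\Gamma_{a'}]=\langle a_{S^c},a'_{S^c}\rangle-b_a\cdot b_{a'}$. Moreover $\E[AV_a]=b_a+O(\alpha^3\|a_S\|)$. Applying \eqref{eq:tilt} to $V_a$ and to $V_aV_{a'}$, we find
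\begin{align*}
\E[\langle a,Y\rangle\mid U=t]&=O(\alpha^{3/2}\|a_S\|),\\
\E[\langle a,Y\rangle\langle a',Y\rangle\mid U=t]&=\langle a,a'\rangle+O(\alpha^{1/2}\|a_S\|\|a'_S\|).
\end{align*}
Thus the conditional second moment matrix of $(1,\sW^\top Y)$ is at least $I/2$, and so $f_0^2+\|f_1\|^2\le2\E[F^2\mid U=t]$. Taking $a=r$ and letting $a'$ run over the columns of $\sW$,
\[
|\E[\langle r,Y\rangle F\mid U=t]|\le C(\alpha^{3/2}+\alpha^{1/2}\beta)\|r\|\,\E[F^2\mid U=t]^{1/2}.
\]
Integrating over good $t$ proves the first claim.

For the second, let $\mathsf V=(\sU,\sW)$ and replace $r_{S^c}$ by its projection onto the column span of $\mathsf V_{S^c}$. This preserves $\mathsf V^\top r=0$. It changes $\langle r,Y\rangle$ by a centered Gaussian variable independent of $F$, so it preserves the expectation. Since $\mathsf V_{S^c}^\top r_{S^c}=-\mathsf V_S^\top r_S$, $\|\mathsf V_S\|^2\le1/2$ and $\mathsf V_{S^c}^\top\mathsf V_{S^c}\succeq I/2$, the new vector has $\|r_{S^c}\|\le\|r_S\|$. Apply the first claim to it.
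\end{proof}

\section{Leverage moves slowly between scales}\label{sec:persist}

In this section we prove Theorem~\ref{thm:persist}. Constants may depend on everything that is fixed in that theorem. Set
\[
\gamma=\tfrac1{100}\min\{\tfrac12-\zeta,\tfrac18\},\quad s=\lceil d^{50\gamma}\rceil,\quad\lambda_0=d^{-3\gamma},\quad\lambda_1=d^{-2\gamma},\quad\eta=e^{-(\log d)^{1/4}} .
\]
A quantity is \emph{negligible} if it is $O(d^{-\gamma/2})$, and hence $o(\eta^2)$. A vector is \emph{sparse} if it has unit norm and at most $s$ non-zero entries.

\subsection{The drift of the leverage}
We first remove the untrained directions. Let the columns of $\sF$ be the left singular vectors of $(\theta_*,\mu)$ with singular value at least $d^{-50\gamma}$, and let $P=I-\sF\sF^\top$. The entries of $(\theta_*,\mu)$ are at most $d^{-100\gamma}$, so
\begin{equation}\label{eq:F}
\|\sF\|_\infty+\|P(\theta_*,\mu)\|\le Cd^{-50\gamma}.
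\end{equation}
Put $\phi=P\theta$ and $G=\phi^\top\phi$. The \emph{leverage at scale $\lambda>0$} is
\[
h(u,\lambda)=u^\top\phi(G+\lambda)^{-1}\phi^\top u,\qquad h(\lambda)=\max_{u\text{ sparse}}h(u,\lambda)\in[0,1].
\]
Both quantities are non-increasing in $\lambda$. If $\sigma_1,\dots,\sigma_k$ are the singular values of $\phi$, let
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\sum_{j:\sigma_j>0}\min\Big\{\frac{\sigma_j}{\sqrt\lambda},\frac{\sqrt\lambda}{\sigma_j}\Big\},\qquad\text{so that}\qquad\kappa\le k,\quad\int_0^\infty\kappa(\lambda)\frac{d\lambda}\lambda\le4k .
\end{equation}
Let $g\in\R^k$ be the gradient of $\psi$ in its first argument, evaluated at $\Theta$ and a fresh sample. Given $u$ and $\lambda$, define
\[
v=(G+\lambda)^{-1}\phi^\top u,\qquad r=Pu-\phi v,\qquad\cD(u,\lambda)=-2\E[\langle r,X\rangle\,v\cdot g]-c\,\E[(v\cdot g)^2].
\]
For unit $u$ we have $\|r\|\le1$, $\phi^\top r=\lambda v$ and $\lambda\|v\|^2\le h(u,\lambda)\le1$.

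We will see that $\cD$ is the drift of $h(u,\lambda)$. The next proposition says that leverage can increase only by drawing on leverage at smaller scales, and essentially only at scales near a singular value.

\begin{prop}\label{prop:drift}
Suppose that $\|\Theta\|\le R$ and $h(\lambda_1)\le\eta$. For all sparse $u$, all $\lambda\ge\lambda_0$ and all $0<\lambda'\le\lambda/2$,
\[
\cD(u,\lambda)\le C\big(\kappa(\lambda)+\sqrt{\lambda'/\lambda}\big)\big(h(u,\lambda')-h(u,\lambda)\big)+C\eta^{1/8}\big(h(\lambda)+\eta\big).
\]
\end{prop}

\begin{proof}
Since $\cD$ is an average over classes, we may condition on $J$. After rotating $\R^k$, we may assume that the columns $\phi^j$ of $\phi$ are orthogonal, with norms $\sigma_j$.

\smallskip\noindent\emph{Step 1: Gaussian coordinates off a small set.}
By \eqref{eq:F} and $r=Pr$, the term $\langle r,\mu^J\rangle$ is $O(d^{-50\gamma})$, and so is $(P\theta_*)^\top Y$ in $L^{20q+4}$. As $\|v\|^2\le d^{3\gamma}$, deleting these terms from $\langle r,X\rangle$ and from $\theta_*^\top X$ changes $\cD$ negligibly. Then $v\cdot g$ becomes a function
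\[
f=f(\sF^\top Y,z),\qquad z=\phi^\top Y,\qquad\|f\|_{\cF_q}\le C\|v\| .
\]
Let $S$ consist of the support of $u$ and the $s$ rows of $\phi$ with the largest norms. Off $S$, the rows of $(u,\sF,\phi)$ have norm $O(d^{-25\gamma})$. The quantity $-2\langle r,Y\rangle f-cf^2$ is a function of $(u,\sF,\phi)^\top Y$ with $\cF_{2q}$ norm $O(d^{3\gamma})$. By Lemma~\ref{lem:lind}, replacing $Y$ by $Y^S$ has negligible cost, and we do so for the rest of the proof.

The set $S$ is a union of two sets of size at most $s$. Testing the definition of $h$ on the normalized restrictions of $\phi^j$ to these sets gives
\begin{equation}\label{eq:colS}
\|\phi^j_S\|^2\le2h(x)(\sigma_j^2+x)\qquad\text{for all }x>0 .
\end{equation}

\smallskip\noindent\emph{Step 2: Splitting at scale $\lambda$.}
Let $r^1=\sum_{\sigma_j^2>\lambda}\lambda v_j\phi^j/\sigma_j^2$. This is the projection of $r$ onto the columns with $\sigma_j^2>\lambda$. Let $r^0=r-r^1$, and obtain $v^0$ from $v$ by setting the coordinates with $\sigma_j^2>\lambda$ to zero. Then
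\[
\|r^0\|\le1,\qquad\sF^\top r^0=0,\qquad\phi^\top r^0=\lambda v^0,\qquad|\E[\langle r^1,Y\rangle f]|\le\|r^1\|\|f\|_{L^2}.
\]
To treat $r^0$ we append $k$ Gaussian coordinates. Let $\lambda_*=\min\{\lambda,\lambda_1\}$, let $Z\sim\cN(0,I_k)$ be independent of $Y$, extend $\sF$ by zero rows, and put
\[
Y^+=\binom YZ,\qquad\phi^+=\binom{\phi}{\sqrt{\lambda_*}\,I},\qquad r^+=\binom{r^0}{-\lambda v^0/\sqrt{\lambda_*}},\qquad z^+=z+\sqrt{\lambda_*}\,Z .
\]
Then $r^+$ is orthogonal to the columns of $(\sF,\phi^+)$, and $\|r^+\|^2\le2\lambda/\lambda_*$.

Let $\sU$ consist of $\sF$ and the normalized columns of $\phi^+$ with $\sigma_j^2>\lambda_1$. Let $\sW$ consist of the remaining normalized columns of $\phi^+$. By \eqref{eq:F}, and by \eqref{eq:colS} with $x=\lambda_1$ and $x=\lambda_*$, the hypotheses of Lemma~\ref{lem:decouple} hold with
\[
\alpha^2=C\eta,\qquad\beta^2=C(h(\lambda)+\eta).
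\]

\smallskip\noindent\emph{Step 3: Decoupling.}
Suppress the argument $\sF^\top Y$ of $f$. Let $\Pi$ project onto the coordinates with $\sigma_j^2>\lambda_1$, and set
\[
F=f(\Pi z^+)+\nabla f(\Pi z^+)\cdot(I-\Pi)z^+ .
\]
This has the form required in Lemma~\ref{lem:decouple}. Both $(I-\Pi)z^+$ and $z^+-z$ are $O(\sqrt{\lambda_1})$ in $L^{20q+4}$. Expanding $f(z^+)$ about $\Pi z^+$ and about $z$ therefore gives
\begin{equation}\label{eq:taylor}
\big\|F-f(z)-\sqrt{\lambda_*}\,\nabla f(z)\cdot Z\big\|_{L^2}\le C\lambda_1\|v\| .
\end{equation}
Since $\lambda_1\le\sqrt{\lambda_0}$, it follows that $\|F\|_{L^2}\le\|f\|_{L^2}+C\sqrt\lambda\|v\|$. The product $\|r^+\|\lambda_1\|v\|\le C\lambda_1/\sqrt{\lambda_0}$ is negligible, so \eqref{eq:taylor} also gives
\[
\E[\langle r^+,Y^+\rangle F]=\E[\langle r^0,Y\rangle f]-\lambda v^0\cdot\E\nabla f+O(d^{-\gamma/2}).
\]
If $\lambda\le\lambda_1$, then $\|r^+\|\le2$. If $\lambda>\lambda_1$, then $\alpha^2+\beta^2\le C\eta$ and $\|r^+_S\|\le1$. In either case Lemma~\ref{lem:decouple} bounds the left side in absolute value by $\epsilon\|F\|_{L^2}$, where $\epsilon=C\eta^{1/8}(h(\lambda)+\eta)^{1/2}$. Using $\|\E\nabla f\|\le C\|v\|$, we conclude that
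\begin{align}
\cD&\le2(\|r^1\|+\epsilon)\|f\|_{L^2}-c\|f\|_{L^2}^2+C\lambda\|v^0\|\|v\|+C\epsilon\sqrt{h(\lambda)}+Cd^{-\gamma/2}\notag\\
&\le C\big(\|r^1\|^2+\lambda\|v^0\|\|v\|\big)+C\eta^{1/8}(h(\lambda)+\eta).\label{eq:almost}
\end{align}
The second line follows by maximizing over the value of $\|f\|_{L^2}$, and uses $c>0$.

\smallskip\noindent\emph{Step 4: Comparing two scales.}
Write $\kappa=\kappa(\lambda)$ and
\[
\Delta=h(u,\lambda')-h(u,\lambda)=(\lambda-\lambda')\sum_jv_j^2\,\frac{\sigma_j^2+\lambda}{\sigma_j^2+\lambda'} .
\]
Each fraction is at least one, so $\lambda\|v\|^2\le2\Delta$. When $\sigma_j^2\le\lambda$, the reciprocal of the fraction is at most $\kappa^2+\lambda'/\lambda$. Hence $\lambda\|v^0\|^2\le2(\kappa^2+\lambda'/\lambda)\Delta$. Finally,
\[
\|r^1\|^2=\sum_{\sigma_j^2>\lambda}\lambda^2v_j^2/\sigma_j^2\le\kappa\lambda\|v\|^2\le2\kappa\Delta .
\]
Substituting these three bounds into \eqref{eq:almost} completes the proof.
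\end{proof}

\subsection{A deterministic speed limit}
The double logarithm comes from the following lemma, in which $y$ stands for the logarithm of the scale.

\begin{lem}\label{lem:speed}
Fix $K\ge1$ and let $\sL$ be large. Let $\sh:[0,T]\times[0,\sL]\to(0,2]$ be Lipschitz in $t$ and non-increasing in $y$. Let $\kappa(t,y)\ge0$ be measurable, with $\int_0^\sL\kappa(t,y)\,dy\le K$ for all $t$. Suppose that whenever $y'\le y-1$,
\[
\partial_t\sh(t,y)\le K\big(\kappa(t,y)+e^{-(y-y')/2}\big)\big(\sh(t,y')-\sh(t,y)\big)\quad\text{for a.e.\ }t .
\]
If $\sh(T,\sL)\ge\exp(-\sL^{1/3})$ and $\sh(0,0)\le\frac34\sh(T,\sL)$, then $T\ge\sL\log\sL/(28K^2)$.
\end{lem}

\begin{proof}
We may assume that $T\le\sL^2$. The function $H(y)=\max_t\sh(t,y)$ is non-increasing, and $\log H$ drops by at most $2\sL^{1/3}$ in total. Divide $[0,\sL]$ into $\lfloor\sqrt\sL\rfloor$ equal intervals. On at least half of them, $\log H$ drops by at most $\epsilon=5\sL^{-1/6}$.

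Let $y'$ be the left endpoint of such an interval, and let $y$ lie in its right half. The function $D(t)=H(y')-\sh(t,y)$ is non-negative and satisfies
\[
D(0)\ge\tfrac14H(y'),\qquad\min_tD(t)\le\epsilon H(y'),\qquad D'\ge-K\big(\kappa(t,y)+e^{-\sqrt\sL/4}\big)D .
\]
By Gronwall's inequality,
\[
K\int_0^T\kappa(t,y)\,dt\ge\log\frac1{4\epsilon}-KTe^{-\sqrt\sL/4}\ge\frac{\log\sL}7 .
\]
These points $y$ form a set of measure at least $\sL/4$. Integrating over them gives $K^2T\ge\sL\log\sL/28$.
\end{proof}

\subsection{The parameter stays delocalized}
We now apply these two results along the trajectory.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:persist}}]
The update of $\phi$ is $\phi_{\ell+1}=(1-2\Lambda\delta)\phi_\ell-\delta PXg^\top$. Let $B_\ell=\E[PXg^\top]$ and $\Sigma_\ell=\E[gg^\top]$, with expectations over the fresh sample. Both have norm $O(1)$ for $\ell<\tau_R$. Since $\delta\|PX\|^2=c+O(d^{-1/2})$ in $L^2$, the conditional mean increments of $\phi$ and $G$ are $\delta\dot\phi_\ell$ and $\delta(\dot G_\ell+O(d^{-1/2}))$, where
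\[
\dot\phi_\ell=-2\Lambda\phi_\ell-B_\ell,\qquad\dot G_\ell=-4\Lambda G_\ell-\phi_\ell^\top B_\ell-B_\ell^\top\phi_\ell+c\Sigma_\ell .
\]

\smallskip\noindent\emph{Step 1: Martingales.}
Consider the martingale parts of the $O(d)$ entries of $\phi$ and $G$, stopped at $\tau_R$. By \eqref{eq:MZ} and H\"older's inequality, their increments are $O(\delta)$ in $L^p$ whenever $\nu$ has $p(2q+2)$ moments. Assumption~\ref{ass} allows $p=6$. Cut $[0,n_d]$ into windows of $\lceil\delta^{-1}\log^2d\rceil$ steps. By the Burkholder--Davis--Gundy inequality, the oscillation of one martingale on one window is $O(d^{-1/2}\log d)$ in $L^p$. Hence all these oscillations are at most $d^{-1/8}$, except with probability
\[
O\big(n_d\,d^{-3p/8}\log^pd\big).
\]
This is $o(1)$ with $p=6$ in cases (1) and (2), and with $p$ large in case (3). From now on we assume that all the oscillations are this small.

\smallskip\noindent\emph{Step 2: A first exit.}
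Let $h_\ell$ and $\kappa_\ell$ denote $h$ and $\kappa$ at step $\ell$. By \eqref{eq:F} and $\theta_0\in\deloc_\zeta$, every sparse $u$ has $\|\phi_0^\top u\|\le Cd^{-25\gamma}$. Thus $h_0(\lambda_0)$ is negligible. Let $\ell^*$ be the first step with $h_\ell(\lambda_1)>\eta$, and suppose for contradiction that $\ell^*\le n_d$ and $\ell^*<\tau_R$.

Set $\ell_0=0$ if $\Lambda=0$, and $\ell_0=\max\{0,\ell^*-\lceil(\Lambda\delta)^{-1}\log d\rceil\}$ otherwise. Then $T=\delta(\ell^*-\ell_0)$ satisfies
\begin{equation}\label{eq:Tsmall}
T\le c\varepsilon\log d\log\log d\quad\text{if }\Lambda=0,\qquad T=O(\log d)\quad\text{if }\Lambda>0 .
\end{equation}
For $t\in[0,T]$ write $\ell=\ell_0+\lfloor t/\delta\rfloor$. Let $(\hat\phi(t),\hat G(t))$ be the continuous piecewise linear path that starts at $(\phi_{\ell_0},G_{\ell_0})$ and has slope $(\dot\phi_\ell,\dot G_\ell)$. By Step 1, its entries are within $Cd^{-1/8}$ of those of $(\phi_\ell,G_\ell)$. For sparse $u$ this gives
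\begin{equation}\label{eq:hat}
\|(\hat\phi(t)-\phi_\ell)^\top u\|+\|\hat G(t)-G_\ell\|\le Cd^{-75\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 3: The differential inequality.}
Put $\sL=\gamma\log d$. For $y\in[0,\sL]$, define
\[
\lambda=\lambda(t,y)=\lambda_0e^{y+4\Lambda(T-t)},\qquad\hat v=(\hat G+\lambda)^{-1}\hat\phi^\top u,\qquad\hat h(t,y,u)=u^\top\hat\phi\,\hat v,
\]
and let $\hat h(t,y)$ be the maximum of $\hat h(t,y,u)$ over sparse $u$. This is non-negative, Lipschitz in $t$ and non-increasing in $y$. By \eqref{eq:hat}, $\|\hat v-v\|\le Cd^{-75\gamma}/(\lambda\lambda_0)$, and $\hat h(t,y,u)-h_\ell(u,\lambda)$ is negligible. Away from breakpoints,
\[
\partial_t\hat h(t,y,u)=2u^\top\dot\phi_\ell\hat v-\hat v^\top(\dot G_\ell-4\Lambda\lambda)\hat v .
\]
Since $\|v\|+\|\hat v\|\le C/\lambda$, replacing $\hat v$ by $v$ here has negligible cost. The terms containing $\Lambda$ then cancel, because $u^\top\phi v=v^\top(G+\lambda)v$. What remains is exactly $\cD(u,\lambda)$.

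For almost every $t$, the derivative of $\hat h(t,y)$ equals that of $\hat h(t,y,u)$ at a maximizing $u$. For this $u$ and $y'\le y-1$,
\[
h_\ell(u,\lambda(t,y'))-h_\ell(u,\lambda(t,y))\le\hat h(t,y')-\hat h(t,y)+O(d^{-\gamma/2}).
\]
Proposition~\ref{prop:drift} applies at every step before $\ell^*$. With $\kappa(t,y)=\kappa_\ell(\lambda(t,y))$, it yields
\[
\partial_t\hat h(t,y)\le C\big(\kappa(t,y)+e^{-(y-y')/2}\big)\big(\hat h(t,y')-\hat h(t,y)\big)+C_1\eta^{1/8}\big(\hat h(t,y)+\eta\big).
\]
Therefore $\sh(t,y)=e^{-C_1\eta^{1/8}t}(\hat h(t,y)+\eta)$ satisfies the differential inequality of Lemma~\ref{lem:speed}. The required bound on $\int\kappa\,dy$ is \eqref{eq:kappa}.

\smallskip\noindent\emph{Step 4: Conclusion.}
We have $\lambda(T,\sL)=\lambda_1$ and $\eta^{1/8}T=o(1)$, so $\sh(T,\sL)\ge(2-o(1))\eta\ge\exp(-\sL^{1/3})$. On the other hand, $\sh(0,0)=(1+o(1))\eta$. If $\ell_0=0$, this holds because $h_0(\lambda_0)$ is negligible. If $\ell_0>0$, it holds because $\lambda(0,0)\ge d^3$ and $h(\lambda)\le R^2/\lambda$. Lemma~\ref{lem:speed} now gives $T\ge C^{-1}\log d\log\log d$. This contradicts \eqref{eq:Tsmall} when $\varepsilon$ is small and $d$ is large.

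Thus $h_\ell(\lambda_1)\le\eta$ at all the steps in question. Taking $u$ to be a coordinate vector shows that each row of $\phi_\ell$ has squared norm at most $(R^2+1)\eta$. Since $\theta=\phi+\sF\sF^\top\theta$, we get $\|\theta_\ell\|_\infty\le C\sqrt\eta$. Lemma~\ref{lem:lind} with $S=\emptyset$, applied within each class, gives the same bound for $\Err(\theta_\ell)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The mean increment of $Q_\ell=\|\theta_\ell\|^2$ is at most $\delta(-3\Lambda Q_\ell+C\sqrt{Q_\ell}+C)$, with $C$ independent of $R$. Choose $R$ so that $Q_0<R^2/4$ and this increment is at most $-\delta$ when $Q_\ell\ge R^2/4$. As in Step 1 above, with high probability the martingale part of $Q$, stopped at $\tau_R$, oscillates by $o(1)$ on every window.

Suppose that $\tau_R\le n_d$. If $Q$ stayed at least $R^2/4$ during the preceding $\lceil1/\delta\rceil$ steps, then $Q_{\tau_R}\le R^2-1+o(1)$. Otherwise, starting from its last visit below $R^2/4$, we get $Q_{\tau_R}\le R^2/4+o(1)$. Both are impossible, so $\tau_R>n_d$ and Theorem~\ref{thm:persist} applies.
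\end{proof}

\section{Amplifying a vector with quadratic losses}\label{sec:amp}

We turn to the counterexample. This section and the next are independent of the previous two and reuse some letters. From now on $X\sim\nu^{\otimes d}$. Here we allow the loss $\frac12z^\top Hz$, with $z=\vartheta^\top X$, to vary according to a prescribed schedule. We call the columns of $\vartheta\in\R^{d\times k}$ \emph{registers}.

For large $d$ we have $\delta(d-1+\E X_1^4)\le2c$. Consequently, for any two deterministic matrices $V,W$ of the same size with $d$ rows,
\begin{equation}\label{eq:onestep}
\E\|V-\delta XX^\top W\|^2\le\|V\|^2-2\delta\langle V,W\rangle+2c\delta\|W\|^2 .
\end{equation}
Fix $a_0=\min\{1,1/(2c)\}$.

\begin{defn}
A \emph{move} is a pair $(H,N)$, where $H$ is a symmetric $k\times k$ matrix with $\|H\|_\op\le1$ and $N$ is a positive integer. A \emph{program} is a finite sequence of moves, and its \emph{length} is the sum of their $N$'s. An \emph{execution} replaces each move by finitely many steps
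\[
\vartheta\mapsto\vartheta-\delta a\,XX^\top\vartheta H,
\]
with fresh samples $X$ and deterministic rates $a\in[0,a_0]$ that sum to $N/\delta$.
\end{defn}

An execution is a random linear operator $\cT$. The norm $\nn\cT=\sup_{\|\vartheta\|=1}(\E\|\cT\vartheta\|^2)^{1/2}$ is submultiplicative on independent operators. We identify a matrix $A$ with the operator $\vartheta\mapsto\vartheta A$. Let $e_1$ be the first coordinate vector of $\R^k$, and let $E=e_1e_1^\top$. A program is an \emph{$(M,\epsilon)$-amplifier} if every execution satisfies
\[
\nn{\cT-ME}\le\epsilon M .
\]
Repeating it $N$ times gives an $(M^N,(1+\epsilon)^N-1)$-amplifier.

To obtain a fixed loss later, we must keep track of loop structure. A program has \emph{shape} $\mathsf T$, a finite rooted ordered tree, if it arises as follows. Each non-root vertex $v$ carries a positive integer $N_v$, and each leaf carries a matrix $H_v$. A leaf stands for the move $(H_v,N_v)$. Any other vertex stands for the concatenation of its children, repeated $N_v$ times, or once in the case of the root.

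\subsection{Two basic programs}
The first is the slow amplifier from the introduction.

\begin{lem}\label{lem:slow}
For each integer $m\ge1$, there is a single move on one register, of length $Cm^2$, that is an $(e^m,e^{-2})$-amplifier.
\end{lem}

\begin{proof}
Take the move $(-b,N)$ with $b=1/(C_0m)$ and $N=C_0m^2$. An execution multiplies the mean by $\prod(1+\delta ab)\ge e^{m-1/C_0}$. By \eqref{eq:onestep}, it multiplies the second moment by at most $e^{2m+1/C_0}$. The squared relative error is thus at most $e^{1/C_0}-2e^{-1/C_0}+1$, which is less than $e^{-4}$ for a large integer $C_0$.
\end{proof}

The second performs any linear operation on the registers to exponential accuracy, at the price of a constant factor in amplitude.

\begin{lem}\label{lem:linear}
Let $A$ be a $k\times k$ matrix with $\|A\|_\op\le2$, and let $N\ge1$. There is a program of five moves on $2k$ registers, of length $10N$, whose executions satisfy $\nn{\cT-(A/16)\oplus0}\le5e^{-N}$.
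\end{lem}

\begin{proof}
Let $\Pi$ be an orthogonal projection. The move $(I-\Pi,2N)$ leaves $\vartheta\Pi$ unchanged. By \eqref{eq:onestep}, each of its steps multiplies $\E\|\vartheta(I-\Pi)\|^2$ by at most $1-\delta a$. Its executions therefore have norm at most one and are within $e^{-N}$ of $\Pi$.

It remains to write $(A/16)\oplus0$ as a product of five orthogonal projections. We use Halmos's dilation \cite{H}. For $\|B\|_\op\le1$, the matrix
\[
J_B=\begin{pmatrix}(I-BB^\top)^{1/2}&B\\B^\top&-(I-B^\top B)^{1/2}\end{pmatrix}
\]
is a symmetric involution, so $P_B=(I+J_B)/2$ is an orthogonal projection. With $\Pi_1=I\oplus0$ and $\Pi_2=0\oplus I$, we have $\Pi_1P_{A/4}\Pi_2P_I\Pi_1=(A/16)\oplus0$.
\end{proof}

\subsection{Error correction}
We now combine an amplifier with these linear operations.

\begin{lem}\label{lem:refine}
Let $\cA$ be an $(M,\epsilon)$-amplifier of length $T$ on $k$ registers, with $M\ge2$ and $\epsilon\le1/2$. For every $n\ge1$ there is a $(16^{-2n-2}M,\,2\epsilon^n)$-amplifier on $2k+4$ registers, of length at most
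\[
nT+Cn\log(M/\epsilon^n),
\]
whose shape depends only on that of $\cA$.
\end{lem}

\begin{proof}
Name the first $k+2$ registers $(s,o,x_1,\dots,x_k)$, and let $\cA$ act on $x=(x_1,\dots,x_k)$. Define linear maps by
\begin{align*}
A_0&:(s,o,x)\mapsto(s,0,0),&A_1&:(s,o,x)\mapsto\big(s,o,(s-o/M,0,\dots,0)\big),\\
A_2&:(s,o,x)\mapsto(s,o+x_1,0),&A_3&:(s,o,x)\mapsto(o,0,0).
\end{align*}
Each has norm at most two. Let each of them also set the other $k+2$ registers to zero.

Consider first the ideal procedure that applies $A_0$, then $n$ \emph{rounds} consisting of $A_1,\cA,A_2$, and finally $A_3$. A round fixes $s$ and replaces the residual $Ms-o$ by the error that $\cA$ makes on the input $s-o/M$. It therefore multiplies the $L^2$ norm of the residual by at most $\epsilon$. Hence the ideal procedure is within $\epsilon^nM$ of $ME$. For the same reason, any product of consecutive factors among its $n+2$ factors has norm at most $4M$.

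Now implement each of the $2n+2$ linear maps by Lemma~\ref{lem:linear}. After multiplication by $16$, or by $16^2$ for a round, each factor is within $\iota=CMe^{-N}$ of its ideal version. Expand the product. A term with $i$ error factors contains at most $i+1$ runs of ideal factors, and different factors are independent. The total error is thus at most
\[
\sum_{i\ge1}\binom{n+2}i\iota^i(4M)^{i+1}=4M\big((1+4M\iota)^{n+2}-1\big).
\]
Since $n\le\epsilon^{-n}$, this is at most $\epsilon^nM$ for $N=\lceil C\log(M/\epsilon^n)\rceil$. Dividing by $16^{2n+2}$ gives the claim.
\end{proof}

\begin{prop}\label{prop:amp}
Fix $j\ge0$. For every large integer $m$ there is an $(M,e^{-m})$-amplifier with $e^m\le M\le e^{Cm}$ and length at most $Cm^2\log^{(j)}m$. Its shape, its number of registers and the constant $C$ depend only on $j$.
\end{prop}

\begin{proof}
For $j=0$, take the $(e^{20m},e^{-2})$-amplifier of Lemma~\ref{lem:slow} and apply Lemma~\ref{lem:refine} with $n=m$. The gain is $16^{-2m-2}e^{20m}\ge e^m$, the relative error is $2e^{-2m}$, and the length is $O(m^3)$.

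Assume the claim for $j$. Take the amplifier with parameter $m'=\lceil3\log m\rceil$ and repeat it $\lceil20m/m'\rceil$ times. The result has gain in $[e^{20m},e^{Cm}]$, relative error at most $1/m$, and length at most $Cm\log m\log^{(j+1)}m$. Apply Lemma~\ref{lem:refine} with $\epsilon=1/m$ and $n=\lceil2m/\log m\rceil$. The gain is still at least $e^m$, the relative error is at most $2e^{-2m}$, and the length is at most $Cm^2\log^{(j+1)}m$.
\end{proof}

\section{A projective model that localizes}\label{sec:model}

In this section we realize these programs with a fixed loss and prove Theorem~\ref{thm:fail}. We use two equally likely classes with zero means, so each sample includes an independent uniform sign $y$.

Some numbers depending on $d$ must be stored in $w$ without being changed by training. Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put $\chi_j(x)=\chi(10j^2(x-1/j))$ for $j\ge1$. These functions have disjoint supports. A coordinate of $w$ that starts at some $1/j$, and enters the loss only through these functions, has zero gradient and never moves.

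\subsection{The seed}
We first construct a function $z_0$ of the ground truth projections and of $w$ such that, almost surely,
\begin{equation}\label{eq:seed}
z_0=\rho X_1,\qquad d^{-3}\le\rho\le2d^{-1/2}.
\end{equation}
In case (a), take $\theta_*^1=d^{-1/2}\mathbf 1$, $\theta_*^2=\theta_*^1-2d^{-1/2}\mathbf e_1$ and $z_0=\langle\theta_*^1,X\rangle-\langle\theta_*^2,X\rangle$.

In case (b), let $b$ be the common difference of the progression. Choose $\epsilon_*\in(0,1)$ with $\epsilon_*\operatorname{supp}\nu\subset(-b/4,b/4)$, and a smooth $b$-periodic function $f_*$ equal to $x/\epsilon_*$ on that interval. With $n=\lceil\log_4d\rceil$, take
\[
\theta_*=2^{-n}(\epsilon_*,1,-1,\dots,1,-1),\qquad z_0=\sum_{j\ge1}\chi_j(w')\,2^{-5j}f_*(2^j\langle\theta_*,X\rangle),
\]
where $\theta_*$ has a final zero entry if $d$ is even. As a function of $(w',\langle\theta_*,X\rangle)$, the series is $C^4$ with bounded derivatives and does not depend on $d$. We initialize $w'=1/n$. Since $2^n\langle\theta_*,X\rangle\in\epsilon_*X_1+b\mathbb Z$, we obtain \eqref{eq:seed} with $\rho=2^{-5n}$.

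Now put $\sL=\log d$ and $m=\lceil2\log\sL\rceil$. Let $\cA$ be the amplifier of Proposition~\ref{prop:amp} with $j=r-2$. It has $k$ registers, gain $M$, relative error at most $\sL^{-2}$, and length $T_\cA=O(\log^3\sL)$. Set $\iota=\exp(-\sL^{1/4}/2)$, and let $N$ be the largest integer with $\rho_1:=\rho M^N\le\iota^2$. Then $N\le3\sL/m$ and $\rho_1\ge\iota^4$. Our program is $\cA$ repeated $N$ times. Its shape does not depend on $d$, and its length is at most
\[
T=C\log d\,\log\log d\,\log^{(r)}d .
\]
We will use that $T^Ce^{CT_\cA}\iota\to0$ for every constant $C$.

Let $\epsilon_0>0$ be a small constant, depending only on the shape and on $c$. Define the smooth function $\sqrt\omega=\sum_j2^{-j}\chi_j(w'')$. We initialize $w''=1/j$ with $j$ chosen so that $\omega=4^{-j}\in[\epsilon_0/(4T),\epsilon_0/T]$.

\subsection{A flow that runs the program}
The root of the shape is given a phase $u\in\R$. Every other non-leaf vertex $v$ is given a \emph{dial} $D_v\in\mathbb C$, and we say that the dial has phase $x$ when $D_v=e^{2\pi ix}$.

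For each non-root vertex $v$, choose a smooth function $b_v\ge0$ of its parent's phase, with integral one. Its support lies in $(4,5)$ if the parent is the root, and in $(0,1)$ otherwise. Siblings have disjoint supports, arranged in their order in the tree. If the parent has a dial, regard $b_v$ as a function on the unit circle and extend it to a smooth real function on $\mathbb C$.

Write $v'\preceq v$ for the non-root vertices on the path from the root to $v$, including $v$ itself. Put $\omega_v=\epsilon_0^{-1}\omega\prod_{v'\preceq v}N_{v'}$. The product is at most the length of the program, so $\omega_v\le1$. Collect the dials, the numbers $\omega_v$ and the symmetric matrices $H_v$ into a vector $\xi\in\R^p$, and from now on treat all of them as variables. Define
\[
S_v(u,\xi)=\omega_v\prod_{v'\preceq v}b_{v'},\qquad H(u,\xi)=\epsilon_0\sum_{v\text{ leaf}}S_vH_v .
\]
Let $F(u,\xi)$ be the vector field whose $D_v$ component is $2\pi iS_vD_v$ and whose other components vanish. The functions $F$ and $H$ are smooth, do not depend on $d$, and vanish unless $u\in(4,5)$. Let $(\bar u,\bar\xi)$ solve
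\begin{equation}\label{eq:flow}
\bar u(t)=\omega t,\qquad\bar\xi'(t)=\epsilon_0F(\bar u,\bar\xi),
\end{equation}
with all dials starting at $1$ and the other coordinates at their values above. Then $\bar\xi$ stays in $[-1,1]^p$.

\begin{lem}\label{lem:exec}
The matrices $\bar H_\ell=\delta^{-1}\int_{\delta\ell}^{\delta\ell+\delta}H(\bar u,\bar\xi)\,dt$ define an execution $\vartheta\mapsto\vartheta-\delta XX^\top\vartheta\bar H_\ell$ of the program.
\end{lem}

\begin{proof}
The phase of a dial $D_v$ has velocity $\epsilon_0S_v$, which is $N_vb_v$ times the velocity of its parent's phase. So $D_v$ makes exactly $N_v$ turns while its parent's phase crosses the support of $b_v$, and otherwise rests at $1$. Similarly, for a leaf, $\int\epsilon_0S_v\,dt=N_v$ over each such crossing. The moves are therefore performed in the right order and with the right lengths. The rates $\epsilon_0S_v$ are at most $a_0$ when $\epsilon_0$ is small.

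Between consecutive moves, some phase must cross a gap between supports at bounded velocity. This takes time bounded below, so no interval of length $\delta$ meets two moves.
\end{proof}

\subsection{The loss}
The rotations in \eqref{eq:flow} are not a gradient flow. We drive them with $p$ auxiliary neurons $\varphi^1,\dots,\varphi^p\in\R^d$. Each exerts a force on one coordinate of $\xi$ through its squared norm, and that norm is controlled by gradient noise. Let $a_1=a_0/6$ and
\[
\alpha_j=a_1(4+\xi_j),\qquad\tilde\alpha_j=2\alpha_j-c\alpha_j^2,\qquad Q_j^*=1-\frac{2\epsilon_0}{a_1}F_j(u,\xi).
\]
For $\xi\in[-2,2]^p$ we have $\tilde\alpha_j\ge2a_1$. On this set, define $\beta_j(u,\xi,\omega)>0$ by
\begin{equation}\label{eq:beta}
c\beta_j^2=\tilde\alpha_jQ_j^*+(\omega\partial_u+\epsilon_0F\cdot\nabla_\xi)Q_j^* .
\end{equation}
The right side is at least $a_1$ when $\epsilon_0$ is small. We extend $\beta_j$ to all $\xi$ by composing the right side with a smooth positive function that is the identity on $[a_1,\infty)$. Note that $\beta_j$ does not depend on $u$ outside $(4,5)$.

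Let $\chi_\pm:\R\to[0,1]$ be smooth and monotone, with $\chi_-=1$ on $(-\infty,1]$, $\chi_-=0$ on $[2,\infty)$, $\chi_+=0$ on $(-\infty,7]$ and $\chi_+=1$ on $[8,\infty)$. The trained parameters are $\theta=(\vartheta,\varphi)$ and $w=(u,\xi,w',w'')$, where $w'$ is needed only in case (b). We start from $u=0$ and $\xi=\bar\xi(0)$. Writing $z=\vartheta^\top X$ and $x=\varphi^\top X$, the loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\psi={}&-\omega u+\sum_{j=1}^p\Big(\frac{\alpha_j}2(x_j^2-1)+y\beta_jx_j\Big)\\
&+\frac{a_0}2\chi_-(u)\|z-z_0e_1\|^2+\frac12z^\top H(u,\xi)z-\frac{\sqrt\omega}2\chi_+(u)z_1^2 .
\end{aligned}
\end{equation}
The first line is the clock. The three terms of the second line learn the seed, run the program, and bring the first register to unit norm. The function $\psi$ does not depend on $d$, has the stated smoothness, and satisfies Assumption~\ref{ass} with $q=2$.

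\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fail}}]
Let $\ell_i=\lfloor i/(\omega\delta)\rfloor$, so that $\ell_{10}=O(dT)$. In Steps 1--3 we omit the last term of \eqref{eq:loss}. ``With high probability'' means with probability $1-o(1)$.

\smallskip\noindent\emph{Step 1: Learning the seed.}
Let $\vartheta_\circ=\rho\,\mathbf e_1e_1^\top$. By \eqref{eq:seed}, until $u$ first exceeds $4$, each step multiplies $\vartheta-\vartheta_\circ$ on the left by $I-\delta a_0\chi_-(u)XX^\top$. By \eqref{eq:onestep}, $\|\vartheta_\ell-\vartheta_\circ\|^2$ is a supermartingale until then. It starts at $k+o(1)$ with high probability, and its increments have conditional variance $O(\delta^2)$ while it is bounded. Doob's inequality shows that it stays below $k+1$ up to step $\ell_1$, with high probability.

For $\ell\le\ell_1$ we have exactly $u_\ell=\omega\delta\ell\le1$. Since $1/\omega\gg\log d$,
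\[
\E\|\vartheta_{\ell_1}-\vartheta_\circ\|^2\le C(1-\delta a_0)^{\ell_1}\le d^{-10}.
\]
By the maximal inequality for supermartingales, with high probability
\begin{equation}\label{eq:loaded}
\|\vartheta_\ell-\vartheta_\circ\|\le\rho/d\qquad\text{from step $\ell_1$ until $u$ first exceeds $4$.}
\end{equation}

\smallskip\noindent\emph{Step 2: The clock is accurate.}
Let $Q_j=\|\varphi^j\|^2$ and $\mathcal E=Q-Q^*(u,\xi)$. Let $\sigma$ be the first step $\ell\ge\ell_1$ with $\|\vartheta_\ell\|>\iota$. We claim that with high probability
\begin{equation}\label{eq:clock}
|u_\ell-\bar u(\delta\ell)|+\|\xi_\ell-\bar\xi(\delta\ell)\|+\|\mathcal E_\ell\|\le T^C\iota^2\qquad\text{for all }\ell\le\sigma\wedge\ell_{10}.
\end{equation}
Stop the process also if $\|\xi\|_\infty>3/2$ or $\|\mathcal E\|>1$. The terms of $\psi$ involving $z$ contribute nothing to the increments of $(u,\xi)$ before step $\ell_1$. From then until $\sigma$, they contribute $O(\delta\iota^2)$ to the mean increments. All increments of $(u,\xi,Q)$ have conditional second moment $O(\delta^2)$, so with high probability the martingale parts stay below $d^{-1/4}$. With high probability we also have $\|\mathcal E_0\|\le d^{-1/4}$, since $Q_j^*=1$ when $u=0$.

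Subtract the martingale parts and interpolate linearly. The resulting path is within $O(d^{-1/4})$ of the process. Up to an additive error $O(\iota^2)$ in each equation, it solves
\[
u'=\omega,\qquad\xi_j'=-\frac{a_1}2(Q_j-1),\qquad Q_j'=-\tilde\alpha_jQ_j+c\beta_j^2 .
\]
By \eqref{eq:beta}, these equations give
\[
\xi'=\epsilon_0F-\frac{a_1}2\mathcal E+O(\iota^2),\qquad\mathcal E_j'=-\tilde\alpha_j\mathcal E_j-\epsilon_0\nabla_\xi F_j\cdot\mathcal E+O(\iota^2).
\]
For small $\epsilon_0$, the second equation contracts $\|\mathcal E\|$ at rate $a_1$, so $\|\mathcal E\|=O(\iota^2)$. It follows that $u$, $\omega_v$ and $H_v$ stay within $O(T\iota^2)$ of their values under \eqref{eq:flow}. For a dial, since $S_v$ is real,
\[
\frac d{dt}|D_v-\bar D_v|\le2\pi\epsilon_0\,|S_v(u,\xi)-S_v(\bar u,\bar\xi)|+C\iota^2 .
\]
The Lipschitz function $S_v$ depends only on $u$, $\omega_v$ and the dials of strict ancestors of $v$. Induction on depth, losing a factor $CT$ at each level, proves \eqref{eq:clock} for the stopped process. The bound holds at the stopping step itself, so the additional stopping never occurs.

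In particular, $\|H(u_\ell,\xi_\ell)-\bar H_\ell\|_\op\le\iota$ for $\ell\le\sigma\wedge\ell_{10}$. Also $u_\ell<4$ for $\ell\le\sigma\wedge\ell_3$. Together with \eqref{eq:loaded}, this gives $\sigma>\ell_3$ and $\|\vartheta_{\ell_3}-\vartheta_\circ\|\le\rho/d$.

\smallskip\noindent\emph{Step 3: Running the program.}
Condition on the process up to step $\ell_3$, on the event that $\|\vartheta_{\ell_3}-\vartheta_\circ\|\le\rho/d$. Let $H'_\ell=H(u_\ell,\xi_\ell)$ if this is within $\iota$ of $\bar H_\ell$ in operator norm, and let $H'_\ell=\bar H_\ell$ otherwise. Define $\vartheta'_{\ell_3}=\vartheta_{\ell_3}$ and $\vartheta'_{\ell+1}=\vartheta'_\ell-\delta XX^\top\vartheta'_\ell H'_\ell$, using the same samples as SGD.

By Lemma~\ref{lem:exec}, the interval $[\ell_3,\ell_6]$ splits into $N$ deterministic blocks, on each of which $(\bar H_\ell)$ executes $\cA$. Fix a block, with input $\vartheta'_{\rm in}$ and output $\vartheta'_{\rm out}$. Let $\Delta_\ell$ be the difference between $\vartheta'_\ell$ and the exact execution started from $\vartheta'_{\rm in}$. Put $\gamma_\ell=C\delta(\|\bar H_\ell\|_\op+\iota)$, whose sum over the block is $O(T_\cA)$. Writing $\E_\ell$ for expectation given the first $\ell$ steps, \eqref{eq:onestep} gives
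\begin{equation}\label{eq:block}
\E_\ell\|\vartheta'_{\ell+1}\|^2\le(1+\gamma_\ell)\|\vartheta'_\ell\|^2,\qquad\E_\ell\|\Delta_{\ell+1}\|^2\le(1+\gamma_\ell)\|\Delta_\ell\|^2+C\delta\iota\|\vartheta'_\ell\|^2 .
\end{equation}
Hence $\E\|\Delta_{\rm out}\|^2\le C\iota Te^{CT_\cA}\E\|\vartheta'_{\rm in}\|^2\le\sL^{-4}\E\|\vartheta'_{\rm in}\|^2$. As $\cA$ is an amplifier,
\[
\|\vartheta'_{\rm out}-M\vartheta'_{\rm in}E\|_{L^2}\le2\sL^{-2}M\|\vartheta'_{\rm in}\|_{L^2}.
\]
Iterating, after $i\le N$ blocks we have $\|\vartheta'-M^i\vartheta_\circ\|_{L^2}\le C\sL^{-1}M^i\rho$.

By the first inequality in \eqref{eq:block} and the maximal inequality, the probability that $\|\vartheta'_\ell\|$ exceeds $\iota$ in some block is at most $CNe^{CT_\cA}\rho_1^2/\iota^2=o(1)$. If it does not, and \eqref{eq:clock} holds, then induction on $\ell$ shows that $\vartheta_\ell=\vartheta'_\ell$ on $[\ell_3,\ell_6]$ and that $\sigma>\ell_6$. Thus, with high probability,
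\begin{equation}\label{eq:amplified}
\|\vartheta_{\ell_6}-\rho_1\mathbf e_1e_1^\top\|=o(\rho_1),\qquad u_{\ell_6}=6+o(1).
\end{equation}
After step $\ell_6$, the phase $u$ increases and $\vartheta$ is constant. So $\sigma=\infty$, and by \eqref{eq:clock} the variables $\xi$ and $\varphi$ stay bounded up to step $\ell_{10}$.

\smallskip\noindent\emph{Step 4: Reaching unit norm.}
Now restore the last term of \eqref{eq:loss}. On the events above, nothing changes up to step $\ell_6$, because $u<7$. Afterwards, $u$ increases by at least $\delta\omega$ per step, since $\chi_+'\ge0$. The trajectories of $\xi$, $\varphi$ and all registers but the first are unchanged. The first register obeys
\[
\vartheta^1_{\ell+1}=(I+\delta b_\ell XX^\top)\vartheta^1_\ell,\qquad b_\ell=\sqrt\omega\,\chi_+(u_\ell).
\]
Condition on the first $\ell_6$ steps, on the event \eqref{eq:amplified}. Let $\Gamma_\ell=\rho_1\prod_{\ell_6\le i<\ell}(1+\delta b_i)$, and let $\tau$ be the first step with $\Gamma_\ell\ge1$. From step $\ell_9$ onward, $b_\ell=\sqrt\omega$. Since $\omega^{-1/2}\ge\sqrt\sL\gg\log(1/\rho_1)$, we have $\tau\le\ell_{10}$. Moreover $\Gamma_\tau\le1+\delta$ and, deterministically,
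\[
\sum_{\ell_6\le\ell<\tau}\delta b_\ell^2\le C\sqrt\omega\,\log(1/\rho_1)=O(\sL^{-1/4}).
\]
The process $Z_\ell=\vartheta_\ell^1/\Gamma_\ell$ is a martingale, and \eqref{eq:onestep} gives $\E_\ell\|Z_{\ell+1}\|^2\le(1+2c\delta b_\ell^2)\|Z_\ell\|^2$. Therefore $\E\|Z_\tau\|^2\le(1+o(1))\|Z_{\ell_6}\|^2$. By orthogonality of increments and Doob's inequality, $\max_{\ell_6\le\ell\le\tau}\|Z_\ell-Z_{\ell_6}\|=o(1)$ with high probability. Together with \eqref{eq:amplified}, this shows that $\|\vartheta^1_\ell\|\le2$ up to step $\tau$ and that $\|\vartheta^1_\tau-\mathbf e_1\|=o(1)$.

It remains to bound $u$. Its increment exceeds $\delta\omega$ only when $u\in(7,8)$, and then by at most $C\delta\sqrt\omega\|X\|^2\|\vartheta^1\|^2$. Since $\mathbb P(\|X\|^2>2d)=O(d^{-2})$, with high probability all these increments are $o(1)$. Hence $u\le20$ up to step $\tau$. All parameters are thus bounded by a constant, and $\tau<\tau_R$ for a fixed large $R$.

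Finally, for a fresh sample, $\langle\theta^1_\tau,X\rangle-X_1$ and $\langle\theta^1_\tau,\bar X\rangle-\bar X_1$ are $o(1)$ in $L^2$. Test functions of the first coordinate alone give $\Err(\theta_\tau)\ge d_{C^3_b}(\nu,\cN(0,1))-o(1)$.
\end{proof}

\end{document}
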